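# Limits of Superfast Iterative Refinement of Low Rank Approximation Based on the ALS Method and Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Luan and Pan refine a crude rank-$r$ approximation of an $m\times n$ matrix $M$ by Alternating Least Squares, reading in each step $l$ rows or columns drawn by leverage scores. They assume that $\sigma_{r+1}\le\sigma_r/2$ and that the initial subspace lies within principal angle distance $1/2$ of the top singular subspace. To reach distance $\eta$, their theorem needs $l$ of order at least $r^2\theta^4/\eta^4$, where $\theta$ bounds $\|M-M_r\|_F/\sigma_{r+1}$. Their tests succeed with $l=15r$, and they ask for formal support of this behavior.

Under the same assumptions we determine how far their theorem can be improved. For $\theta\ge2$ and $\eta\le1/4$, the sample size that their algorithm requires is $\Theta(r^2+r\theta^2/\eta^2)$. In particular, the factor $r^2$ is necessary. For every $l\le cr^2$ there is a matrix of rank $r+1$ on which, with probability at least $0.9$, the first iteration loses a top singular vector and no later iteration recovers it.

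We then turn to arbitrary randomized algorithms. For $m\ge n\ge 8r$ and $\eta\le1/30$, each of them must read $\Omega(m\min\{n,(r\log(2\theta)+\theta^2)/\eta^2\})$ entries. A new adaptive sampling rule attains this bound up to logarithmic factors, and up to a constant in some ranges of the parameters.

**Abbreviations and Pointers**

- ALS: Alternating Least Squares. LLSP: Linear Least Squares Problem. LRA: Low Rank Approximation.
- $M_r=U\Sigma V^T$, $E$, $P_A$, Dist, and the input class $\mathcal C(r,\theta)$: Sec. 1.2.
- $l$, the sample size, and $\tau$, the number of iterations: Alg. 1.1.
- $\eta$, the target distance, and $d:=r+\theta^2$: Sec. 1.2.

## 1 Introduction

### 1.1 Superfast refinement of LRA: motivation and the known algorithm

An algorithm is *superfast* if its cost is far below the number of entries of its input matrix. No such algorithm can approximate every matrix, because it may overlook a single large entry. Luan and Pan [LP] observed that a crude approximation of the top singular subspace changes the situation, because its leverage scores indicate which rows to read.

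For a nonzero matrix $A$, let $P_A$ be the orthogonal projector onto its range. The diagonal entries of $P_A$ are the *leverage scores* of $A$. A *leverage sample* for $A$ is a matrix $S$ with $l$ independent rows, each equal to $e_i^T/\sqrt{lp_i}$ with probability $p_i:=(P_A)_{ii}/\operatorname{rank}(A)$ (see [DMM08]).

**Algorithm 1.1** ([LP, Alg. 5.1] with exact leverage scores).

INPUT: $M\in\mathbb R^{m\times n}$, $A_0\in\mathbb R^{m\times r}$, and positive integers $l$ and $\tau$.

COMPUTATIONS: FOR $t=0,\dots,\tau-1$ DO:

1. Draw a leverage sample $S$ for $A_t$ and set $B_{t+1}:=(SA_t)^+SM$.
2. Draw a leverage sample $S$ for $B_{t+1}^T$ and set $A_{t+1}:=MS^T(B_{t+1}S^T)^+$.

OUTPUT: $A_\tau$ and $B_\tau$.

If an iterate vanishes, we take all later iterates to be zero.

### 1.2 Some background (briefly)

Let $\sigma_j=\sigma_j(M)$ be the singular values in nonincreasing order. Let $M_r=U\Sigma V^T$ be the compact SVD of the $r$-truncation of $M$, and write $E:=M-M_r$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

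The *principal angle distance* is $\operatorname{Dist}(A,U):=\|P_A-P_U\|$. It is the sine of the largest principal angle if the two ranges have equal dimension, and it is $1$ otherwise.

For $\theta\ge1$, let $\mathcal C(r,\theta)$ be the class of pairs $(M,A_0)$ with $\sigma_r>0$ and

$$\sigma_{r+1}\le\sigma_r/2,\qquad \|E\|_F\le\theta\,\sigma_{r+1},\qquad \operatorname{Dist}(A_0,U)\le1/2. \tag{1.1}$$

These are the assumptions of the Main Theorem of [LP]. They put no bound on $\sigma_1/\sigma_r$ or on coherence.

An algorithm *refines to distance* $\eta<1/2$ if, on every input in the class, it outputs $A$ with $\operatorname{Dist}(A,U)\le\eta$ with probability at least $0.9$. It knows $A_0$, $\theta$, and $\eta$, and it learns about $M$ only by reading entries. We write $d:=r+\theta^2$.

### 1.3 The sample size of refinement directed by leverage scores

The Main Theorem of [LP] gives distance $4\theta\sqrt\epsilon$ for $l$ of order at least $r^2/\epsilon^2$, that is, $r^2\theta^4/\eta^4$. A single LLSP is solved to relative error $\epsilon$ in the Frobenius norm from only $O(r\log r+r/\epsilon)$ leverage samples [W14], and the tests in [LP] use $15r$. One might therefore expect the factor $r^2$ to be an artifact of the proof. We show that it is necessary.

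**Theorem 1.1.** *Let $\theta\ge2$ and $0<\eta\le1/4$. The least $l$ for which Alg. 1.1, with some number of iterations, refines to distance $\eta$ on $\mathcal C(r,\theta)$ for all matrix sizes is*

$$\Theta\big(r^2+r\theta^2/\eta^2\big).$$

This combines Thms. 3.1–3.3. The failure below $r^2$ samples is permanent and also affects the error norm. For $l=15r$ and large $r$, Thm. 3.2 gives an input with $\theta=1$ on which, with probability at least $0.9$, all iterates have error $\Omega(\sqrt r)$ times the optimum. Thus assumptions (1.1) alone cannot explain the success of small samples reported in [LP].

### 1.4 The cost of the best superfast refinement

**Theorem 1.2.** *Let $m\ge n\ge8r$, $\theta\ge1$, and $0<\eta\le1/30$. Every algorithm that refines to distance $\eta$ on the $m\times n$ inputs in $\mathcal C(r,\theta)$ reads, in the worst case,*

$$\Omega\Big(m\cdot\min\Big\{n,\ \frac{r\log(2\theta)+\theta^2}{\eta^2}\Big\}\Big)$$

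*entries of $M$. The algorithm may be randomized and adaptive.*

Luan and Pan note that their bound becomes weak when the tail of the spectrum is flat [LP, Remark 5.2]. By Thm. 1.2, no superfast refinement exists once $\theta/\eta\ge\sqrt n$.

**Theorem 1.3.** *Let $\theta\ge1$ and $0<\eta<1/2$. There is an algorithm that refines to distance $\eta$ on $\mathcal C(r,\theta)$ and reads*

$$O\big(d\log(2r)/\eta^2+d\log^2d\big),\qquad d=r+\theta^2,$$

*rows and columns of $M$ in total. It uses $(m+n)(d/\eta)^{O(1)}$ arithmetic operations.*

Thus both terms of Thm. 1.1 are limitations of leverage score sampling: the square $r^2$ and the product $r\theta^2$ can be replaced by the sum $r+\theta^2$.

In the range of Thm. 1.2, and allowing an algorithm to read all of $M$ when that is cheaper, our two bounds differ by a factor of $O(\log^2d)$. For $\eta\le1/\log d$ the factor is $O(\log(2r))$. It is $O(1)$ if, in addition, $r$ is bounded or $r^{0.01}\le\theta^2\le r$.

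### 1.5 Related Works

For one LLSP in the Frobenius norm, $O(r/\epsilon)$ rows chosen without looking at the right-hand side are enough [CP19]. The principal angle distance, however, is a spectral norm. Spectral bounds with additive dependence on rank and stable rank are known for oblivious sketches and deterministic row selection [CNW16], and for sampling with known row norms [MI10]. Applied to $M$, these methods read the whole matrix. Our Thm. 5.1 obtains the additive dependence from the sampled rows alone.

Lower bounds on the number of entries read are known for Frobenius LRA of positive semidefinite matrices [MW17], with matching algorithms in [BCW20]. They are also known for the top eigenvector of a matrix with bounded entries [BMR26]. These problems have no initial subspace. We know of no earlier lower bound on the cost of refinement in the class (1.1).

Several of our tools are borrowed.

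- Lemma 2.1 is a step of the noisy power method, as in [HP14].
- Lemma 2.2 follows Tropp [T11] and Minsker [M17].
- The middle block in Thm. 3.3 is the standard hard matrix for column selection [DV06].
- Sec. 4 develops the hidden entry of [LP, Example 2.1].
- Alg. 5.1 uses matrix multiplicative weights [TRW05]. Online learning of sampling probabilities was used for a scalar variance in [BKL18].
- Sec. 5.3 uses ridge leverage scores [CMM17], repeated improvement of a crude spectral approximation [LMP13], and the trace potential of [BSS12, SV13].

### 1.6 Organization of the paper

Sec. 2 contains two basic lemmas. We prove Thm. 1.1 in Sec. 3, Thm. 1.2 in Sec. 4, and Thm. 1.3 in Sec. 5. These three sections are independent of one another. Sec. 6 lists open questions, and Appendix A proves Lemma 2.2.

## 2 Background

All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. We use $\preceq$ for the semidefinite order.

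### 2.1 One inexact ALS step

If $A$ has $r$ orthonormal columns and $\operatorname{Dist}(A,U)\le\delta\le1/2$, then (1.1) gives

$$\sigma_r(A^TU)\ge\sqrt3/2,\qquad \|A^TE\|=\|A^T(I-P_U)E\|\le\delta\sigma_r/2. \tag{2.1}$$

**Lemma 2.1.** *For such $A$ and $\delta$, let $Z\in\mathbb R^{r\times m}$ satisfy*

$$\|(Z-A^T)U\|\le1/10,\qquad \|(Z-A^T)E\|\le\delta\sigma_r/10.$$

*Then $\operatorname{Dist}((ZM)^T,V)\le0.8\,\delta$.*

*Proof.* By (2.1), $\sigma_r(ZU)\ge3/4$ and $\|ZE\|\le0.6\,\delta\sigma_r$. Write $ZM=ZU\Sigma\,(V^T+F)$ for $F:=\Sigma^{-1}(ZU)^{-1}ZE$. Since $FV=0$, the tangent of the largest principal angle is $\|F\|\le0.8\,\delta$. ∎

We will apply the lemma alternately to $M$ and $M^T$, with the schedule

$$\tau:=\big\lceil\tfrac12\log_{0.8}(2\eta)\big\rceil,\qquad \delta_k:=0.8^k/2\quad(0\le k\le2\tau). \tag{2.2}$$

Notice that $\delta_{2\tau}\le\eta$ and $\delta_{2\tau-1}>0.8\,\eta$.

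### 2.2 Sums of adapted random matrices

Write $\mathbb E_{t-1}$ for expectation given the past, and put $\bar X_t:=\mathbb E_{t-1}X_t$.

**Lemma 2.2.** *Let $X_1,\dots,X_T$ be adapted symmetric $N\times N$ matrices with $\|X_t\|\le1$. Let $\Psi:=\sum_t\mathbb E_{t-1}X_t^2$ and $x\ge2$. Except with probability $\min\{N,\,2\,\mathbb E\operatorname{tr}\Psi\}\,e^{-x}$,*

$$\sum_t(X_t-\bar X_t)\preceq\Psi+xI.$$

For adapted matrices $0\preceq L_t\preceq I$, take $X_t=L_t$ and then $X_t=-L_t/2$, and use $L_t^2\preceq L_t$. Each of the following bounds then fails with probability at most $Ne^{-x}$:

$$\sum_tL_t\preceq2\sum_t\bar L_t+xI,\qquad\quad \sum_t\bar L_t\preceq2\sum_tL_t+4xI. \tag{2.3}$$

## 3 Iterative refinement directed by leverage scores

The matrices $(SA)^+$ and $(SA)^T$ have the same kernel. Hence

$$(SA)^+SM\ \text{ and }\ A^TS^TSM\ \text{ have the same row space.} \tag{3.1}$$

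In particular, the ranges of later iterates do not change if we replace an iterate by an orthonormal basis of its range. Step 2 of Alg. 1.1 is step 1 applied to $M^T$. We call either one a *half-step*.

### 3.1 A sufficient sample size

**Theorem 3.1.** *There is a constant $c_0$ such that, for all $\theta\ge1$ and $0<\eta<1/2$, Alg. 1.1 with $\tau$ of (2.2) and $l\ge c_0(r^2+r\theta^2/\eta^2)$ refines to distance $\eta$ on $\mathcal C(r,\theta)$.*

*Proof.* Suppose that half-step $k$ starts from an orthonormal $A$ with rows $a_i^T$ and $\operatorname{Dist}(A,U)\le\delta_k$. Put $D:=S^TS$.

Apply the second bound of (2.3) to the sampled matrices $a_ia_i^T/\|a_i\|^2$, with $x=l/(8r)$. It gives $A^TDA\succeq I/4$, except with probability $re^{-l/(8r)}$. On this event the matrix $Z:=(SA)^+S$ satisfies

$$Z-A^T=(A^TDA)^{-1}A^TD(I-P_A).$$

For fixed $X$, the matrix $A^TD(I-P_A)X$ is an average of $l$ independent terms of mean zero. Therefore

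$$\mathbb E\|A^TD(I-P_A)X\|_F^2\le\frac rl\,\|(I-P_A)X\|_F^2.$$

The last squared norm is at most $r\delta_k^2$ for $X=U$ and at most $\theta^2\sigma_r^2/4$ for $X=E$. By Markov's inequality and Lemma 2.1, the next distance is at most $\delta_{k+1}$, except with probability

$$re^{-l/(8r)}+\frac{1600\,r^2\delta_k^2}{l}+\frac{400\,r\theta^2}{l\,\delta_k^2}.$$

Sum over $k<2\tau$. The last two terms form geometric series with total $O(1/c_0)$. The total of the first terms tends to $0$ as $c_0$ grows, uniformly in $r$ and $\eta$, since $l/r\ge c_0(r+\eta^{-2})$. ∎

**Remark 3.1.** This proof does not rely on the analysis in [LP]. That analysis uses $\sigma_r((SA)^+SM)\ge\sigma_r(A^TM)$ (Property (3) in the proof of their Thm. 5.1), an inequality that can fail for a sample. The term $r^2$ above pays for keeping $ZU$ well conditioned.

### 3.2 Hard inputs: quadratic dependence on the rank

**Theorem 3.2.** *There is a constant $c>0$ with the following property. Let $0<\rho\le1/2$ and $1\le l\le c\rho^2r^2$. Then there is $(M,A_0)\in\mathcal C(r,1)$, with $\operatorname{rank}(M)=r+1$ and $\sigma_{r+1}=\rho\sigma_r$, such that with probability at least $0.9$ the iterates of Alg. 1.1 satisfy*

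$$\operatorname{Dist}(A_t,U)=1\quad\text{and}\quad \|M-A_tB_t\|\ge\rho^{-1}\|M-M_r\|_F\qquad\text{for all }t\ge1.$$

The idea is to put a small part of $U$ in rows that are drawn only about five times in all. Rescaling magnifies these rows until they nearly cancel the contribution of the others in a few directions. If those directions are spread over all coordinates, the cancellation is accurate to $O(1/\sqrt l)$. This is precise enough for the tail of $M$ to displace a top singular vector.

*Proof.* Taking $c$ small forces $r$ to be as large as we need. No implied constant below depends on $c$. Write $s:=l/r$.

**Step 1: a lost coordinate stays lost.** In both examples below $\sigma_r=1$. Suppose that $e_i\in\operatorname{range}(U)$ and that $M_{ii}=1$ is the only nonzero entry in row $i$ and column $i$. Suppose also that column $i$ is not drawn in the first iteration.

Then row $i$ of $A_1$ vanishes, so row $i$ is not drawn next. Hence column $i$ of $B_2$ vanishes and is not drawn either. By induction, row $i$ of every $A_t$, $t\ge1$, vanishes. This gives both conclusions of the theorem.

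**Step 2: very small samples.** Let $s\le1.2\ln r$. Pad the $(r+1)\times(r+1)$ matrix $\operatorname{diag}(1,\dots,1,\rho)$ with zero rows to obtain $M\in\mathbb R^{2r\times(r+1)}$. Let $A_0$ consist of $\frac{\sqrt3}2I_r$ above $\frac12I_r$.

Each of the first $r$ rows has probability $3/(4r)$. The expected number of them that are not drawn is at least $r^{0.1-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some row $i\le r$ is not drawn with probability $1-o(1)$. Then column $i$ of $B_1$ vanishes, and Step 1 applies.

From now on, $1.2\ln r<s\le c\rho^2r$.

**Step 3: the initial matrix.** Put $k:=r-1$. Let $h_1,\dots,h_k$ be an orthonormal basis of $\mathbb R^k$ with all entries at most $\sqrt{2/k}$ in absolute value, such as the discrete cosine basis.

There are $r$ *regular* rows and $200k$ *rare* rows. The rare rows are labeled by pairs $(j,z)$ with $1\le j\le k$ and $z\in\{\pm1,\dots,\pm100\}$. The matrices $A_0$ and $M$ have $r$ and $r+1$ columns, respectively, and the following rows.

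| Row | In $A_0$ | In $M$ |
|---|---|---|
| regular, $i\le k$ | $b\,e_i^T$ | $r^2e_i^T$ |
| regular, $i=r$ | $b'e_r^T$ | $e_r^T$ |
| rare, $(j,z)$ | $\alpha\,(h_j^T,\ \operatorname{sgn}z)$ | $(-r^2\kappa\,h_j^T,\ 0,\ \phi z)$ |

The positive parameters are given by

$$\alpha^2:=\frac1{80ks},\qquad b^2:=1-\frac5{2ks},\qquad b'^2:=1-\frac5{2s},\qquad \phi^2:=\frac{\rho^2}{k\sum_zz^2}.$$

We choose $\kappa$ in Step 5. Notice that $\phi/\alpha=\Theta(\rho\sqrt s)$.

The columns of $A_0$ are orthonormal, and each draw is rare with probability $5/l$. Let $N_i$ count the draws of regular row $i$ in the first sample, and let $p$ count the rare draws. We may generate the labels of the rare draws as the first $p$ terms of an independent uniform sequence $(j_1,z_1),(j_2,z_2),\dots$, which is independent of the counts. Put

$$H:=(h_{j_1},\dots,h_{j_p}),\qquad \mathbf z:=(z_1,\dots,z_p)^T.$$

**Step 4: the regular draws fluctuate little along $H$.** Define

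$$g(N):=\frac1{\max\{N,1\}},\qquad \bar g:=\mathbb E\,g(N_1),\qquad G:=\operatorname{diag}(g(N_i))_{i\le k},\qquad K:=\frac{H^TGH}{\bar g}.$$

Jensen's inequality gives $\bar g\ge1/(s+1)$. The count $N_1$ is binomial with mean $s':=b^2s\ge1$, and so

$$|g(N_1)-1/s'|\le\frac{|N_1-s'|\,g(N_1)}{s'},\qquad \mathbb E(N_1-s')^4=O(s^2),$$

$$\mathbb E\,g(N_1)^4\le(2/s')^4+e^{-s'/8}=O(s^{-4}).$$

By the Cauchy–Schwarz inequality, $v:=\operatorname{Var}g(N_1)=O(s^{-3})$.

The covariance $v'$ of $g(N_1)$ and $g(N_2)$ lies in $[-v,0]$. Indeed, $g(N_1)$ is nonincreasing in $N_1$, while $\mathbb E[g(N_2)\mid N_1]$ is nondecreasing.

Fix $j$ and $j'$, and let $\beta_i$ be the product of the $i$th entries of $h_j$ and $h_{j'}$. Then $\sum_i\beta_i^2\le2/k$. Since $N_1,\dots,N_k$ are exchangeable,

$$\mathbb E\big(h_j^T(G/\bar g-I)h_{j'}\big)^2=\frac{(v-v')\sum_i\beta_i^2+v'(\sum_i\beta_i)^2}{\bar g^2}\le\frac{4v}{k\bar g^2}=O(1/l). \tag{3.2}$$

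**Step 5: the choice of $\kappa$.** Put $\Delta:=\gamma I-K$. If $\gamma$ were uniform in $[1,1+1/\sqrt l\,]$, it would lie within $10^{-3}/\sqrt l$ of an eigenvalue of $K$ with probability at most $2\cdot10^{-3}\,\mathbb Ep=0.01$. Fix a value of $\gamma$ in this interval for which that event has probability at most $0.01$ over the sample, and set

$$\kappa:=\frac{2\alpha}{b\gamma\bar g}=O(\sqrt{s/r})=O(\sqrt c).$$

This choice is not circular, because the law of the first sample depends only on $A_0$.

The columns of $M$ are orthogonal. The first $k$ have norm $r^2\sqrt{1+200\kappa^2}$, and the last two have norms $1$ and $\rho$. Thus $\sigma_r=1$, $\sigma_{r+1}=\rho$, and $e_r\in\operatorname{range}(U)$.

The span of the $r$ regular coordinates is within distance $\sqrt{5/(2s)}$ of $A_0$ and within distance $\sqrt{200}\,\kappa$ of $U$. Hence $(M,A_0)\in\mathcal C(r,1)$ for small $c$.

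**Step 6: a likely event.** With probability at least $0.93$, all of the following hold:

- (a) $N_i\ge1$ for all $i\le r$, and $N_r\le100s$;
- (b) $1\le p\le500$, and $H^TH=I$;
- (c) $\|\Delta\|=O(1/\sqrt l)$ and $\|\Delta^{-1}\|\le1000\sqrt l$;
- (d) $|\operatorname{sgn}(\mathbf z)^T\Delta^{-1}\mathbf z|\ge1/(2\|\Delta\|)$.

Property (a) fails with probability at most $0.01+o(1)$, by Markov's inequality and a union bound that uses $s>1.2\ln r$.

Property (b) fails with probability at most $e^{-5}+0.01+o(1)$, since $j_1,\dots,j_{500}$ are distinct with probability $1-o(1)$.

For the first bound in (c), sum (3.2) over the pairs formed from $j_1,\dots,j_{500}$ and apply Markov's inequality with failure probability $0.01$. The second bound costs another $0.01$, by Step 5.

For (d), condition on everything except $|z_1|,\dots,|z_p|$. This fixes $w:=\Delta^{-1}\operatorname{sgn}(\mathbf z)$. Since $\|w\|\ge\sqrt p/\|\Delta\|$, some coordinate satisfies $|w_t|\ge1/\|\Delta\|$. Given the other absolute values, at most one of the $100$ values of $|z_t|$ makes $|w^T\mathbf z|<1/(2\|\Delta\|)$. So (d) costs at most $0.01$.

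**Step 7: the kernel of $B_1$.** Assume (a)–(d). By (3.1), $B_1y=0$ exactly when the sum of $a_i(My)_i/\|a_i\|^2$ over all draws $i$ vanishes, where $a_i^T$ are the rows of $A_0$. Write

$$y=(x/r^2,\ y_r,\ y_{r+1}),\quad x\in\mathbb R^k,\qquad f:=\frac{\phi\,y_{r+1}\mathbf z-\kappa H^Tx}{2\alpha}.$$

The first $k$ equations and the last equation read

$$x=-b\,GHf,\qquad y_r=-\frac{b'}{N_r}\operatorname{sgn}(\mathbf z)^Tf.$$

Substitute $x$ into the definition of $f$. By the choice of $\kappa$,

$$\Delta f=\frac{\gamma\phi}{2\alpha}\,y_{r+1}\,\mathbf z.$$

Thus $y_{r+1}$ determines $y$, and $B_1$ has rank $r$. Take $y_{r+1}=1$. Properties (a)–(d) give

$$\|x\|\le\|f\|=O(\sqrt{sl})=O(r^{3/2}),\qquad |y_r|\ge\frac{b'\phi}{4\alpha N_r\|\Delta\|}=\Omega\Big(\frac{\rho\sqrt{sl}}{s}\Big)=\Omega(\rho\sqrt r).$$

The projector onto the row space of $B_1$ is $I-yy^T/\|y\|^2$. So column $r$ has leverage score

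$$\frac{1+\|x\|^2/r^4}{\|y\|^2}=O\Big(\frac1{\rho^2r}\Big).$$

The probability that any of the $l$ draws selects this column is $O(l/(\rho^2r^2))=O(c)$. For small $c$ this is below $0.03$, and Step 1 with $i=r$ completes the proof. ∎

### 3.3 Hard inputs: the product of the rank and the tail

**Theorem 3.3.** *Let $\theta\ge2$, $0<\eta\le1/4$, and $l\le r\theta^2/(500\eta^2)$. There is $(M,A_0)\in\mathcal C(r,\theta)$ with $A_0=U$ such that, for each $t\ge1$, Alg. 1.1 gives $\operatorname{Dist}(A_t,U)>\eta$ with probability at least $0.9$.*

*Proof.* Put $N:=\lceil\theta^2/(32\eta^2)\rceil$, let $\mathbf 1$ be the vector of $N$ ones, and define

$$M:=I_{r-1}\oplus M'\oplus(1/2),\qquad M':=\begin{pmatrix}\sqrt{1-4\eta^2}\ \mathbf 1^T/\sqrt N\\ 2\eta I_N\end{pmatrix}.$$

The singular values of $M'$ are $1,2\eta,\dots,2\eta$. Its top left singular vector is $u=(\sqrt{1-4\eta^2},\ 2\eta\mathbf 1/\sqrt N)$. Since $\sigma_{r+1}=1/2$ and $\|E\|_F^2\le1/4+\theta^2/8\le\theta^2/4$, the input lies in the class.

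Regard $I_{r-1}$ as $r-1$ blocks. By (3.1) and induction, the range of each $A_t$ and $B_t^T$ is spanned by at most one vector from each of the first $r$ blocks.

If $\operatorname{rank}(B_t)<r$, then $\operatorname{Dist}(A_t,U)=1$. Otherwise the expected number of column draws from $M'$ is $l/r\le3N/40$, so with probability at least $0.9$ there are fewer than $3N/4$ of them. In that case $A_t$ vanishes on more than $N/4$ of the last $N$ rows of $M'$. The restriction of $u$ to these rows has norm greater than $\eta$. ∎

Thms. 3.1, 3.2 (with $\rho=1/2$), and 3.3 together prove Thm. 1.1.

**Remark 3.2.** Both examples can be made arbitrarily large. Replace each row of $M$ and $A_0$ by $q$ copies divided by $\sqrt q$, and treat the columns of $M$ likewise. This preserves the nonzero singular values. By (3.1), it also preserves the law of the ranges of the iterates, under the natural identification.

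**Remark 3.3.** Luan and Pan allow any strictly positive probabilities that are at least $\beta$ times the normalized leverage scores. To meet this convention, append a zero row and a zero column to $M$, and a zero row to $A_0$. Multiply our probabilities by $\beta$ and spread the remaining mass over the indices of score zero. With probability $\beta^{2l\tau}$ no such index is drawn, and conditionally on this the run has the law of Alg. 1.1. So the obstructions persist for $\beta$ close enough to $1$.

## 4 Hard inputs for every superfast refinement

In this section we prove Thm. 1.2. Fix an algorithm that refines to distance $\eta$ and reads at most $Q$ entries. Put

$$A_0:=(e_1,\dots,e_r),\qquad w_0:=\lfloor1/(100\eta^2)\rfloor\ge9.$$

### 4.1 A family of inputs

A *block* has a *head* row $v^T$ and $k\ge0$ *needle* rows $z_1^T/2,\dots,z_k^T/2$. Here $v$ is a unit vector, the $z_i$ are orthonormal, and the vector $b$ with entries $b_i:=z_i^Tv/2$ satisfies $\|b\|\le1/4$.

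**Lemma 4.1.** *Let $M$ consist of $r$ blocks on disjoint rows and columns, with zeros elsewhere. Let the heads be rows $1,\dots,r$, and let there be at most $\theta^2$ needles in all. Then $(M,A_0)\in\mathcal C(r,\theta)$. If needle row $i$ has head $j$, then $(P_U)_{ij}$ has the sign of $b_i$ and absolute value at least $0.9|b_i|$.*

*Proof.* The Gram matrix of the rows of a block is

$$\begin{pmatrix}1&b^T\\ b&I/4\end{pmatrix}.$$

Its top eigenvalue $\lambda$ lies in $[1,5/4]$, and the others are at most $1/4$ by interlacing. Its top eigenvector is proportional to $(1,\ b/(\lambda-1/4))$, and the second part has norm at most $1/3$.

This gives the gap, the bound $\operatorname{Dist}(A_0,U)\le1/3$, and the claim about $P_U$. Finally, $\operatorname{rank}(E)\le\theta^2$, so $\|E\|_F\le\theta\sigma_{r+1}$. ∎

We give the needles independent uniform signs. A needle is *missed* if none of its nonzero entries is read. It is *wrong* if the output $A$ satisfies $(P_A)_{ij}\,b_i\le0$.

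Flipping the sign of a missed needle changes neither the run nor the output. Hence a missed needle is wrong with conditional probability at least $1/2$.

### 4.2 The rank term

**Lemma 4.2.** *For $K:=\min\{\lfloor\theta^2\rfloor,\lceil r/2\rceil\}$ we have $Q=\Omega(m\min\{n,\ r\log(2K)/\eta^2\})$.*

*Proof.* Put

$$w:=\min\{w_0\lfloor\log_2(2K)\rfloor,\ \lfloor n/r\rfloor\}\ge8,\qquad h:=\lceil w/w_0\rceil.$$

Then $2^h\le2K$ and $1/w_0\le h/w\le1/4$.

Give each head its own $w$ columns, with entries $1/\sqrt w$. Let $\mathcal D_j$ be the distribution obtained by inserting $j$ needles in turn. Each needle chooses, uniformly at random, an unused row below the heads, a block that has no needle yet, and $h$ columns of that block. Its $h$ entries all equal $1/(2\sqrt h)$ times its sign.

For $j\le K$, Lemma 4.1 applies, and $0.9|b_i|=0.45\sqrt{h/w}>\eta$. So one wrong needle makes the algorithm fail. Consequently,

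$$\Pr_{\mathcal D_j}\{\text{some needle is missed}\}\le0.2\qquad(j\le K). \tag{4.1}$$

Suppose that $Q\le mrw/16$. Fix a run on an input from $\mathcal D_{K-1}$ in which no needle is missed. Such runs have total probability at least $0.8$.

Now insert the $K$th needle. It has at least $mr/4$ choices of a row and a block. Let $f$ be the fraction of the $w$ entries of the chosen pair that were read in the fixed run, so that $\mathbb Ef\le1/4$. By convexity, the new needle avoids all entries read in that run with probability at least

$$\mathbb E\,\big(\max\{1-f-h/w,\ 0\}\big)^h\ge2^{-h}\ge\frac1{2K}.$$

When it does, the run is unchanged. Thus under $\mathcal D_K$ the last needle, and no other, is missed with probability at least $0.4/K$.

The needles are exchangeable, so exactly one needle is missed with probability at least $0.4$. This contradicts (4.1). Hence $Q>mrw/16$. ∎

### 4.3 The tail term

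**Lemma 4.3.** $Q=\Omega(m\min\{n,\ \theta^2/\eta^2\})$.

*Proof.* Put

$$w:=\min\{w_0,\lfloor n/2\rfloor\}\ge4,\qquad k:=\min\{\lfloor\theta^2\rfloor,\lfloor n/(2w)\rfloor\}\ge1.$$

Each of the first $r-1$ blocks is a single entry $1$. The last head has $kw$ entries equal to $1/\sqrt{kw}$.

Split its columns into $k$ groups of $w$. In each group place one entry $\pm1/2$ in a uniformly random column, using $k$ distinct uniformly random rows below the heads. Then $|b_i|=1/(2\sqrt{kw})$ and $\|b\|\le1/4$, so Lemma 4.1 applies.

Suppose that $Q\le mkw/200$. Given the other needles and the algorithm's random choices, a needle is uniform on at least $mw/2$ positions. Until it is read, the run agrees with the run on the matrix without it. So it is among the first $mw/20$ entries read in its group with probability at most $0.1$.

At most $k/10$ groups receive more reads than that. Hence the expected number of missed needles is at least $0.8k$, and the expected number of wrong needles is at least $0.4k$.

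It follows that, with probability at least $1/3$, at least $k/10$ needles are wrong. In that case

$$\operatorname{Dist}(A,U)^2\ge\|(P_A-P_U)e_r\|^2\ge\frac k{10}\cdot\frac{0.81}{4kw}>\frac1{50w_0}>\eta^2.$$

This contradicts the success probability $0.9$. Hence $Q>mkw/200$. ∎

*Proof of Thm. 1.2.* Since $r\ln(\theta^2)\le r\ln r+\theta^2$, we have $r\log(2\theta)=O(r\log(2K)+\theta^2)$ for either value of $K$. Combine Lemmas 4.2 and 4.3. ∎

## 5 Iterative refinement with adaptive sampling: an algorithm and analysis

### 5.1 Overview

The two examples of Sec. 3 suggest two changes. An unexpectedly large row should receive a reduced weight, and later draws should favor the direction of $A$ in which that row occurred. The first change limits fluctuations but introduces a bias. The second keeps this bias small in all directions at once.

We first analyze this rule for a normalized matrix. Then we show how to normalize $M$ without knowing its singular values.

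### 5.2 The sampling algorithm

Let $a_i^T$ and $y_i^T$ denote the rows of $A$ and $Y$. Indices with $a_i=0$ are never drawn, and we omit them from all sums.

**Algorithm 5.1** (Adaptive sampling and scaling).

INPUT: $A\in\mathbb R^{m\times r}$ with orthonormal columns, access to the rows of $Y\in\mathbb R^{m\times n}$, and numbers $d\ge r$ and $0<\epsilon,\xi<1$.

INITIALIZATION: $x:=2\ln(6r/\xi)$ and $T:=\lceil33^2xd/\epsilon^2\rceil$.

COMPUTATIONS: FOR $t=1,\dots,T$ DO:

1. Let $W_t$ be the matrix $\exp(L_1+\dots+L_{t-1})$ divided by its trace.
2. Draw $i_t=i$ with probability $p_{t,i}:=\frac12\big(\|a_i\|^2/r+a_i^TW_ta_i\big)$, and read $y_i$.
3. For this $i$, compute

$$\omega_{t,i}:=\frac1{Tp_{t,i}+x\|y_i\|^2},\qquad h_{t,i}:=x\|y_i\|^2\omega_{t,i},\qquad L_t:=\frac{h_{t,i}}{2rp_{t,i}}\,a_ia_i^T.$$

OUTPUT: $Z:=\sum_t\omega_{t,i_t}\,a_{i_t}e_{i_t}^T$.

**Theorem 5.1.** *If $\|Y\|\le1$ and $\|Y\|_F^2\le d$, then $\|ZY-A^TY\|\le\epsilon$ with probability at least $1-\xi$.*

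*Proof.* For the analysis, define $\omega_{t,i}$ and $h_{t,i}$ by the same formulas for all $i$. They are determined before draw $t$ and satisfy

$$0\le h_{t,i}\le1,\qquad p_{t,i}\,\omega_{t,i}=\frac{1-h_{t,i}}T,\qquad \omega_{t,i}\|a_i\|^2\le\frac{2r}T. \tag{5.1}$$

Put $\zeta:=\sqrt{xd/T}\le\epsilon/33$. Let $H$ be the diagonal matrix with entries $\frac1T\sum_th_{t,i}$, taken to be $0$ where $a_i=0$.

**Step 1: the reduction of weights is small in every direction.** By (5.1),

$$\sum_t\mathbb E_{t-1}h_{t,i_t}\le\sum_{t,i}\frac{x\|y_i\|^2}T\le xd.$$

The first bound of (2.3) gives $\sum_th_{t,i_t}\le3xd$, except with probability $e^{-x}$.

By the definition of $p_{t,i}$, we have $0\preceq L_t\preceq I$ and $\operatorname{tr}(W_tL_t)\le h_{t,i_t}/r$. Use the Golden–Thompson inequality $\operatorname{tr}e^{X+L}\le\operatorname{tr}(e^Xe^L)$ and the bound $e^{L_t}\preceq I+2L_t$. They show that adding $L_t$ multiplies the trace in step 1 of the algorithm by at most $1+2\operatorname{tr}(W_tL_t)$. Therefore

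$$\Big\|\sum_tL_t\Big\|\le\ln r+\frac2r\sum_th_{t,i_t}\le\frac{7xd}r.$$

Now $\sum_t\bar L_t=\frac T{2r}A^THA$. The second bound of (2.3) gives, except with a further probability $re^{-x}$,

$$A^THA\preceq\frac{2r}T\cdot\frac{18xd}r\,I=36\zeta^2I. \tag{5.2}$$

**Step 2: the bias.** Write $ZY=\sum_tF_t$ for $F_t:=\omega_{t,i_t}a_{i_t}y_{i_t}^T$. By (5.1), $\sum_t\bar F_t=A^T(I-H)Y$. Since $0\preceq H\preceq I$, bound (5.2) gives

$$\Big\|\sum_t\bar F_t-A^TY\Big\|\le\|A^TH^{1/2}\|\le6\zeta.$$

**Step 3: the fluctuation.** Put $R:=\sqrt2\,\zeta/x$, so that $xR^2=2d/T$. Relations (5.1) give $\|F_t\|^2\le2r/(Tx)\le R^2$ and

$$\Psi_1:=\sum_t\mathbb E_{t-1}F_tF_t^T\preceq\frac1xA^THA,\qquad \Psi_2:=\sum_t\mathbb E_{t-1}F_t^TF_t\preceq\frac{2r}TY^TY.$$

We always have $\operatorname{tr}\Psi_1=\operatorname{tr}\Psi_2\le rxR^2$. When (5.2) holds, both matrices have norm at most $18xR^2$.

Apply Lemma 2.2 to

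$$X_t:=\frac1R\begin{pmatrix}0&F_t\\F_t^T&0\end{pmatrix},\qquad \Psi=R^{-2}(\Psi_1\oplus\Psi_2).$$

Except with a further probability $4rxe^{-x}$, we obtain $\|\sum_t(F_t-\bar F_t)\|\le19xR\le27\zeta$.

The total error is at most $33\zeta\le\epsilon$. The total failure probability is at most $6rxe^{-x}\le6re^{-x/2}=\xi$. ∎

### 5.3 Normalization of the input matrix

Let $M$ satisfy (1.1), and let $A$ be orthonormal with $\operatorname{Dist}(A,U)\le1/2$. For a positive semidefinite $G$ with $r$th largest eigenvalue $\lambda_r(G)$, write

$$[G]:=G+\lambda_r(G)I,\qquad \Gamma:=[M^TM]=M^TM+\sigma_r^2I.$$

The map $G\mapsto[G]$ is monotone and positively homogeneous, and $[\Gamma]\preceq3\Gamma$.

Call $C$ a *$K$-preconditioner* if $\Gamma\preceq C\preceq K\Gamma$. Then $Y:=MC^{-1/2}$ satisfies $\|Y\|\le1$ and

$$\|Y\|_F^2\le\sum_j\frac{\sigma_j^2}{\sigma_j^2+\sigma_r^2}\le r+\theta^2=d.$$

A row of $Y$ can be computed from the same row of $M$. So Alg. 5.1 applies, and on success its output satisfies

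$$\|(Z-A^T)My\|^2\le\epsilon^2\,y^TCy\qquad\text{for all }y. \tag{5.3}$$

**Lemma 5.1.** *Let $Z$ be any matrix with $\sigma_r(ZU)\ge1/a$ and $\|ZE\|\le b\sigma_r$, and put $B:=ZM$. Then $\Gamma\preceq2a^2(1+a^2b^2)\,[B^TB]$.*

*Proof.* Since $BV=ZU\Sigma$, we have $\sigma_r\le a\,\sigma_r(B)$. For a unit vector $y$,

$$\|M_ry\|\le a\|ZM_ry\|\le a(\|By\|+b\sigma_r).$$

Therefore

$$y^T\Gamma y\le\|M_ry\|^2+2\sigma_r^2\le2a^2\|By\|^2+2(1+a^2b^2)\,a^2\sigma_r(B)^2.\qquad∎$$

The next lemma shows that a small leverage sample retains all of $U$, although the least squares solution formed from it may nearly lose a direction.

**Lemma 5.2.** *From $O(r\log(2r))$ rows of $M$ one can compute a matrix that is a $d^{O(1)}$-preconditioner with probability at least $0.98$.*

*Proof.* Let $Z$ have $l_0:=\lceil2r\ln(400r)\rceil$ independent rows, each equal to $e_i^T/\|a_i\|$ with probability $\|a_i\|^2/r$. Let $u_i^T$ be the rows of $U$, and put $\mu:=1/(400r)$.

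Start from $G=\mu I_r$, add $u_iu_i^T/\|a_i\|^2$ for each draw $i$, and follow the potential $\Lambda:=\operatorname{tr}G^{-1}$. By the Sherman–Morrison formula and the Cauchy–Schwarz inequality, its expected decrease in one draw is

$$\frac1r\sum_i\frac{\|a_i\|^2\|G^{-1}u_i\|^2}{\|a_i\|^2+u_i^TG^{-1}u_i}\ \ge\ \frac{\big(\sum_i\|a_i\|\,\|G^{-1}u_i\|\big)^2}{r(r+\Lambda)}.$$

The sum in the last numerator is at least the nuclear norm of $\sum_ia_iu_i^TG^{-1}=A^TUG^{-1}$. By (2.1), that norm is at least $\sqrt3\Lambda/2$. Since $\Lambda^2/(r+\Lambda)\ge\Lambda-r$, the expected decrease is at least $\frac3{4r}(\Lambda-r)$.

After $l_0$ draws, therefore,

$$\mathbb E\Lambda\le r+\Big(1-\frac3{4r}\Big)^{l_0}\frac r\mu\le2r.$$

With probability at least $0.99$ we have $\Lambda\le200r$. Then $\sigma_r(ZU)^2\ge1/(200r)-\mu=1/(400r)$.

Put $B:=ZM$ and $K_1:=100\,l_0d/r$. Since $\mathbb E\|B\Gamma^{-1/2}\|_F^2\le l_0d/r$, with probability at least $0.99$ we have $B^TB\preceq K_1\Gamma$. In that case $\|ZE\|^2=\|B(I-P_V)\|^2\le2K_1\sigma_r^2$.

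Apply Lemma 5.1 with $a^2=400r$ and $b^2=2K_1$, and let $K_2:=2a^2(1+a^2b^2)$. Then $K_2[B^TB]$ is a $3K_1K_2$-preconditioner. ∎

**Lemma 5.3.** *From $O(d\log^2d)$ rows of $M$ one can compute a matrix that is a $73$-preconditioner with probability at least $0.96$.*

*Proof.* Given a $K$-preconditioner $C$, run Alg. 5.1 on $A$ and $MC^{-1/2}$ with $\epsilon=1/11$. Put

$$B:=ZM,\qquad C':=6\,[B^TB+\epsilon^2C].$$

Let $B_*:=A^TM$. Lemma 5.1 with $a^2=4/3$ and $b=1/4$ gives $\Gamma\preceq3[B_*^TB_*]$. By (5.3), $B_*^TB_*\preceq2(B^TB+\epsilon^2C)$. Hence $\Gamma\preceq C'$.

Also by (5.3), $B^TB\preceq2\Gamma+2\epsilon^2C$. Hence

$$C'\preceq18(2+3\epsilon^2K)\,\Gamma\preceq(36+K/2)\,\Gamma.$$

Start from Lemma 5.2 and repeat this update $J=O(\log d)$ times, which brings the bound on $K$ down to $73$. Use $\xi=0.02/J$ in each repetition. Each one reads $O(d\log d)$ rows. ∎

### 5.4 The refinement algorithm and its output error bound

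**Algorithm 5.2** (Refinement with adaptive sampling).

INPUT: $(M,A_0)\in\mathcal C(r,\theta)$, $\theta$, and $\eta$.

COMPUTATIONS: With $\tau$ and $\delta_k$ of (2.2), FOR $k=0,\dots,2\tau-1$ DO:

1. Let $M^{(k)}$ be $M$ for even $k$ and $M^T$ for odd $k$. Let $A$ be an orthonormal basis of the current iterate, which is initially $A_0$.
2. If $k\le1$, compute a preconditioner $C$ for $M^{(k)}$ from $A$ by Lemma 5.3. Otherwise reuse the one from half-step $k-2$.
3. Run Alg. 5.1 on $A$ and $M^{(k)}C^{-1/2}$, with $\epsilon=\delta_k/125$ and $\xi=2^{k-2\tau}/50$.
4. Take $(ZM^{(k)})^T$ as the next iterate.

OUTPUT: The last iterate. Stop with an arbitrary output if an iterate loses rank or a preconditioner is singular.

*Proof of Thm. 1.3.* Suppose that half-step $k$ starts within distance $\delta_k$, that $C$ is a $73$-preconditioner, and that Alg. 5.1 succeeds. By symmetry, let $k$ be even.

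We have $U=MV\Sigma^{-1}$ and $E=M(I-P_V)$, while

$$\|\Gamma^{1/2}V\Sigma^{-1}\|\le\sqrt2,\qquad \|\Gamma^{1/2}(I-P_V)\|\le\sqrt2\,\sigma_r.$$

Thus (5.3) gives

$$\|(Z-A^T)U\|\le\sqrt{146}\,\epsilon\le\delta_k/10,\qquad \|(Z-A^T)E\|\le\delta_k\sigma_r/10.$$

By Lemma 2.1, the next distance is at most $\delta_{k+1}$. By induction, the output lies within $\delta_{2\tau}\le\eta$ of $U$, except with probability $2\cdot0.04+0.02=0.1$.

The two preconditioners cost $O(d\log^2d)$ rows and columns. The half-steps cost

$$O\Big(\sum_{k<2\tau}\frac{d\,(\log(2r)+2\tau-k)}{\delta_k^2}\Big)=O\Big(\frac{d\log(2r)}{\eta^2}\Big).$$

Each preconditioner is a multiple of the identity plus a matrix of rank $O(r\log d)$, and it is stored in this form. Every other matrix computed has at least one dimension bounded by $(d/\eta)^{O(1)}$. With the usual cubic count for spectral decompositions of small matrices, the arithmetic cost is $(m+n)(d/\eta)^{O(1)}$. ∎

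## 6 Conclusions

Under assumptions (1.1), and in the parameter ranges stated above, the sample size in the Main Theorem of [LP] can be reduced to order $r^2+r\theta^2/\eta^2$ and no further. Changing the sampling rule reduces the total to $(r+\theta^2)/\eta^2$ rows and columns, up to logarithmic factors. No algorithm can read substantially fewer entries.

Two questions remain. First, can the bound of Thm. 1.2 be attained within a constant factor for all $r$ and $\theta$?

Second, the main example of Thm. 3.2 is tuned to $l$, has $\sigma_1/\sigma_r$ of order $r^2$, and needs large $r$. It therefore does not conflict with the tests in [LP], where $r\le11$. Which natural additional assumptions make nearly linear sample sizes sufficient for Alg. 1.1?

## Appendix A. Proof of Lemma 2.2

We use the following consequence of Lieb's concavity theorem [T11, Cor. 1.5]. For a fixed symmetric $H$ and a random symmetric $X$,

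$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).$$

Since $\|X_t\|\le1$, we have $e^{X_t}\preceq I+X_t+X_t^2$. Together with $\log P\preceq P-I$, this gives

$$\log\mathbb E_{t-1}e^{X_t}\preceq\bar X_t+\mathbb E_{t-1}X_t^2.$$

Put $\Xi:=\sum_t(X_t-\bar X_t)-\Psi$. Apply the quoted inequality conditionally for $t=T,\dots,1$ and use the monotonicity of the trace exponential. We obtain $\mathbb E\operatorname{tr}e^\Xi\le N$. By Markov's inequality, $\lambda_{\max}(\Xi)\ge x$ has probability at most $Ne^{-x}$.

For the other bound, follow [M17] and let $\psi(z):=e^z-1-z\ge0$. Then

$$\mathbb E\operatorname{tr}\psi(\Xi)\le-\mathbb E\operatorname{tr}\Xi=\mathbb E\operatorname{tr}\Psi.$$

If $\lambda_{\max}(\Xi)\ge x\ge2$, then $\operatorname{tr}\psi(\Xi)\ge\psi(x)\ge e^x/2$. Markov's inequality completes the proof. ∎
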